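# Interpolable Formulas and the Beth Property in Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

An answer set program is often extended by guessing a new relation and then constraining it. If the constraints never leave more than one possibility, one would like to replace the guess by a definition. We ask over which sentences of quantified equilibrium logic, interpreted in arbitrary domains, this can always be done, that is, which sentences have the *Beth property*. We answer the question for coherent sentences that are either universal, as finite disjunctive programs are, or function-free and domain independent. Such a sentence has the Beth property if and only if it is *interpolable* for open world entailment, or equivalently its equilibrium models are first-order definable. In the domain independent case recursive definitions do not help: over every non-interpolable sentence one can determine a relation that no stratified program or least fixed-point formula defines. Without domain independence this stronger statement meets a complexity barrier. We give a non-interpolable program over which stratified definitions always exist if and only if P = UP.

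## 1. Introduction

Beth's theorem says that a relation uniquely determined by a first-order sentence is defined by a first-order formula (Beth, 1953). It is the best known consequence of interpolation (Craig, 1957), and in computer science it allows a specification to be turned into a query. For extensions of first-order logic the Beth property is in general strictly weaker than interpolation (Shelah, 1985).

In *equilibrium logic*, the non-monotonic system underlying answer set programming (ASP), interpolation was studied by Gabbay, Pearce and Valverde (2011). They showed that a sentence is interpolable whenever its equilibrium models are first-order definable, as they are for safe formulas. Here we ask what becomes of Beth's theorem for the remaining sentences.

The question has a direct reading in ASP. Let $\alpha$ be a fixed program. A user adds input predicates, a choice rule for a new predicate $r$, and a first-order constraint $\varphi$. Suppose that, once the equilibrium model of $\alpha$ and the input are given, at most one choice of $r$ passes the constraint. Can the choice rule be replaced by a rule

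$$\forall\mathbf x\,(\neg\neg\theta(\mathbf x)\to r(\mathbf x)) \tag{1}$$

where $\theta$ does not mention $r$? If not, can it at least be replaced by a stratified program? We say that $\alpha$ has the *Beth property*, respectively the *stratified Beth property*, if the answer is always yes. The definition of $r$ may use all the predicates computed by $\alpha$, so it has no need to express the recursion in $\alpha$ itself.

It is easy to show that interpolable sentences have both properties. Our main results are converses. Throughout, $\alpha$ is assumed to have equilibrium models, and domains may be finite or infinite.

- If $\alpha$ is function-free and domain independent, then interpolability, the Beth property and the stratified Beth property are equivalent (Theorem 1). Any function-free sentence can be made domain independent by adding a domain predicate, so this characterises all interpolable function-free sentences (Corollary 1).
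- If $\alpha$ is universal, with function symbols allowed, then interpolability is equivalent to the Beth property. It suffices here to consider constraints that always have exactly one solution (Theorem 2).
- A certain non-interpolable program, which is not domain independent, has the stratified Beth property if and only if P = UP (Proposition 4).

The main difficulty is uniqueness. From a failure of interpolation we extract a yes/no question whose answers have certificates but cannot be recognised with a bounded number of variables. We cannot simply let $r$ guess the answer together with a certificate, because certificates are not unique. Instead we store each bit of the certificate as the answer to another instance of the same question, whose certificate is stored in the same way, and so on down an infinite tree. Then every bit is determined, and yet the answer at the root remains invisible. The tree needs spare elements, which domain independence supplies. For universal sentences we manage without them, by a diagonal argument in infinite models and a circuit lower bound in finite ones.

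## 2. Logical Preliminaries

All languages are finite and include equality. We write $\mathcal L(\varphi)$ for the set of non-logical symbols of $\varphi$. A language is *function-free* if it has only predicates and constants.

### 2.1 Review of Equilibrium Logic

The underlying monotonic logic is quantified here-and-there, $\mathbf{QHT}^s_=$, with its sound and complete inference relation $\vdash$ (Lifschitz, Pearce, & Valverde, 2007). Its structures are triples $\langle U,H,T\rangle$. Here $U$ is a non-empty domain with an interpretation of the constants and function symbols, and $H\subseteq T$ are sets of atoms over the domain. Formulas are evaluated in the two-world Kripke model given by $H$ and $T$.

A structure with $H=T$ is *total*, and we identify it with a classical structure. A total model $\langle U,T,T\rangle$ of $\alpha$ is an *equilibrium model* if no $\langle U,H,T\rangle$ with $H\subsetneq T$ is a model of $\alpha$. We make no Herbrand or unique names assumption.

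From now on $\alpha$ is a sentence, $\mathcal L=\mathcal L(\alpha)$, and $\mathcal K$ is the class of equilibrium models of $\alpha$ in $\mathcal L$. We assume that $\alpha$ is *coherent*, i.e. $\mathcal K\ne\varnothing$. For a set $\sigma$ of predicates, $\mathrm{Ch}(\sigma)$ is the conjunction of the choice rules $\forall\mathbf x(p(\mathbf x)\vee\neg p(\mathbf x))$ for $p\in\sigma$. We use two standard facts.

**(E1)** $\langle U,H,T\rangle$ satisfies $\neg\varphi$ iff the classical structure $\langle U,T\rangle$ falsifies $\varphi$. It satisfies $\mathrm{Ch}(\sigma)$ iff $H$ and $T$ agree on $\sigma$.

**(E2)** Satisfaction in $\langle U,H,T\rangle$ is expressible classically, using separate predicates for $H$ and $T$ (Ferraris, Lee, & Lifschitz, 2007). Hence there is a sentence $\psi$, in $\mathcal L$ and a list $\mathbf u$ of new predicates, such that a classical $\mathcal L$-structure lies *outside* $\mathcal K$ iff some expansion of it satisfies $\psi$. This sentence says that either $\alpha$ fails or $\mathbf u$ describes an $H\subsetneq T$ giving a model of $\alpha$.

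We keep $\psi$ and $\mathbf u$ fixed. Unless here-and-there structures are mentioned, structures and satisfaction are classical. We call $\mathcal K$ *definable* if it is the class of models of an $\mathcal L$-sentence. By (E1) this is equivalent to definability in $\mathbf{QHT}^s_=$.

### 2.2 Interpolable Formulas

Following Gabbay et al. (2011), we write $\alpha\mathrel{|\!\sim}_{ow}\beta$ if $\beta$ holds in every here-and-there expansion of every member of $\mathcal K$. Thus the symbols of $\beta$ outside $\mathcal L$ are interpreted arbitrarily.

**Definition 1** *The sentence $\alpha$ is* interpolable *if, whenever $\alpha\mathrel{|\!\sim}_{ow}\beta$, there is a sentence $\gamma$ with $\mathcal L(\gamma)\subseteq\mathcal L(\alpha)\cap\mathcal L(\beta)$, $\alpha\mathrel{|\!\sim}_{ow}\gamma$ and $\gamma\vdash\beta$.*

The "if" part of the next statement is Proposition 10 of Gabbay et al., and the converse is an elementary observation. We prove both for completeness.

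**Proposition 1** *$\alpha$ is interpolable if and only if $\mathcal K$ is definable.*

*Proof.* Let $\kappa$ define $\mathcal K$, let $\alpha\mathrel{|\!\sim}_{ow}\beta$, and put $\tau=\mathcal L\cap\mathcal L(\beta)$. Using two copies of each predicate of $\beta$ outside $\tau$, form the classical sentence $\beta^\circ$ saying that if the first copies are contained in the second, then the resulting here-and-there structure, total on $\tau$, satisfies $\beta$. Then $\kappa$ classically implies $\beta^\circ$. Let $\gamma_0$ be a classical interpolant. By (E1), the conjunction of $\neg\neg\gamma_0$ with the choice rules for the predicates of $\tau$ is the required $\gamma$.

Conversely, $\alpha\mathrel{|\!\sim}_{ow}\neg\psi$ by (E1) and (E2). Let $\gamma$ be an interpolant. It holds in all members of $\mathcal K$. No model of $\gamma$ has an expansion satisfying $\psi$, so every model of $\gamma$ is in $\mathcal K$. □

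### 2.3 Partial Isomorphisms

The *relational form* of a structure replaces constants and functions by their graphs, and propositional atoms by unary predicates that hold everywhere or nowhere. The following notions refer to relational forms (see Ebbinghaus & Flum, 1999).

We write $\mathcal M\equiv_m\mathcal N$ if the two structures satisfy the same sentences of quantifier rank at most $m$. They are *partially isomorphic* if there is a non-empty family of partial isomorphisms with the *back-and-forth property*: each member can be extended within the family so as to include any given element in its domain, or in its range. Partially isomorphic structures satisfy the same sentences of the infinitary logic $L_{\infty\omega}$ (Karp, 1965).

We write $(\mathcal M,\mathbf a)\equiv^k(\mathcal N,\mathbf b)$ if there is a family of partial isomorphisms of size at most $k$ that contains $\mathbf a\mapsto\mathbf b$, is closed under restrictions, and has the back-and-forth property for members of size less than $k$. The tuples may be empty. Partially isomorphic structures are related by $\equiv^k$ for every $k$.

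The relation $\equiv^k$ preserves infinitary formulas with $k$ variables. It follows that every stratified program and every least fixed-point formula is preserved by $\equiv^k$ for some $k$. Indeed, each stage of its evaluation, finite or transfinite, is defined by an infinitary formula whose number of variables does not depend on the stage.

### 2.4 Implicit and Explicit Definitions

A *specification* over $\alpha$ consists of a finite set $\sigma$ of predicates outside $\mathcal L$, a further predicate $r$, and a sentence $\varphi$ of $\mathcal L\cup\sigma\cup\{r\}$. It stands for the theory

$$\alpha\wedge\mathrm{Ch}(\sigma\cup\{r\})\wedge\neg\neg\varphi. \tag{2}$$

A *$\sigma$-input*, or just an *input*, is an $(\mathcal L\cup\sigma)$-structure $\mathcal A$ whose $\mathcal L$-reduct is in $\mathcal K$. A *solution* on $\mathcal A$ is a relation $R$ with $(\mathcal A,R)\models\varphi$. By (E1), the here-and-there models of (2) are total on the new predicates, and $\varphi$ constrains only $T$. So the equilibrium models of (2) are precisely the pairs of an input and a solution on it.

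**Definition 2** *A specification is an* implicit definition *if every input has at most one solution. It is* total *if every input has exactly one. An implicit definition is*

1. explicit *if some first-order formula $\theta(\mathbf x)$ of $\mathcal L\cup\sigma$ defines the solution on every input that has one;*
2. stratified *if some finite stratified program computes the solution on every input that has one, where $\mathcal L\cup\sigma$ and equality are extensional and variables range over the domain;*
3. $k$-invariant, *for $k$ at least the arity of $r$, if $\mathbf a\in R\Leftrightarrow\mathbf a'\in R'$ whenever $R,R'$ are solutions on inputs $\mathcal A,\mathcal A'$ and $(\mathcal A,\mathbf a)\equiv^k(\mathcal A',\mathbf a')$.*

In the first case, replacing the choice rule for $r$ by (1) leaves the equilibrium models of (2) unchanged.

**Definition 3** *The sentence $\alpha$ has the* Beth property *if every implicit definition over $\alpha$ is explicit, and the* weak Beth property *if every total one is. It has the* stratified Beth property *if every implicit definition over $\alpha$ is stratified, and the* finite-variable Beth property *if every one is $k$-invariant for some $k$.*

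A first-order formula is computed by a stratified program with one predicate for each subformula. So the Beth property implies the stratified Beth property, which implies the finite-variable one by Section 2.3.

**Proposition 2** *If $\alpha$ is interpolable, then it has the Beth property.*

*Proof.* By Proposition 1, some $\kappa$ defines $\mathcal K$. Apply Beth's theorem to $\kappa\wedge\varphi$. □

## 3. Non-Definable Classes of Equilibrium Models

We begin by showing that a non-definable $\mathcal K$ either separates two partially isomorphic structures or can force an arbitrarily large set to be finite. The argument adapts that of Lindström (1969).

**Proposition 3** *If $\mathcal K$ is not definable, then at least one of the following holds.*

*(A) Some $\mathcal M\in\mathcal K$ is partially isomorphic to an $\mathcal L$-structure $\mathcal N\notin\mathcal K$.*

*(B) There are a set $\sigma_0$ of new predicates, including a unary $I$ and a binary $<$, and a sentence $\lambda$ of $\mathcal L\cup\sigma_0$ with two properties. In every $\sigma_0$-input satisfying $\lambda$, the set $I$ is finite and linearly ordered by $<$. For each $n$, some infinite $\sigma_0$-input satisfying $\lambda$ has $|I|\ge n$.*

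*(C) There is an $\mathcal L$-sentence $\lambda$ whose models in $\mathcal K$ are all finite, but of unbounded size.*

*Proof.* Case (i): for some $m$, no infinite member of $\mathcal K$ is $\equiv_m$-equivalent to a structure outside $\mathcal K$. There are finitely many $\equiv_m$-classes, each defined by a sentence. Let $\kappa$ define the union of those that contain an infinite member of $\mathcal K$. Every model of $\kappa$ is in $\mathcal K$, and every member of $\mathcal K$ satisfying $\neg\kappa$ is finite. If these finite members had bounded size, there would be finitely many up to isomorphism and $\mathcal K$ would be definable. So (C) holds with $\lambda=\neg\kappa$.

Case (ii): for each $m$ there are an infinite $\mathcal M\in\mathcal K$ and an $\mathcal N\notin\mathcal K$ with $\mathcal M\equiv_m\mathcal N$. We assume that (A) fails and prove (B).

Let $\sigma_0$ consist of $I$, $<$, a unary $D$, a copy of the relational form of $\mathcal L\cup\mathbf u$, a binary $\mathit{Level}$ and a ternary $\mathit{Val}$. An element $e$ codes the relation $f_e=\{(x,y):\mathit{Val}(e,x,y)\}$, and we say that $f_e$ has level $i$ if $\mathit{Level}(e,i)$. Let $\lambda$ say the following.

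1. $D$ is non-empty, and the copied predicates describe on $D$ a model of $\psi$.
2. $<$ linearly orders $I$, there is a greatest element, and every non-minimal element has an immediate predecessor.
3. For each $i\in I$ some $f_e$ has level $i$, and each such $f_e$ is a partial isomorphism from the $\mathcal L$-structure on the whole domain to the $\mathcal L$-structure described on $D$.
4. If $j<i$ in $I$, then each map of level $i$ extends to a map of level $j$ with any given element in its domain, and to one with any given element of $D$ in its range.

Suppose that $I$ is infinite in an input satisfying $\lambda$. By 2 it contains an infinite descending sequence, and the maps having a level in this sequence form a back-and-forth family. The structure on $D$ is outside $\mathcal K$ by 1. This gives (A), contrary to assumption. So $I$ is always finite.

Now fix $m$ and take $\mathcal M,\mathcal N$ as in the hypothesis of this case. Expand $\mathcal N$ to a model of $\psi$. By the Löwenheim–Skolem theorem we may assume that it is at most countable, and so that its domain $D$ is a subset of that of $\mathcal M$. Choose $m+1$ elements of $\mathcal M$ to form $I$, and identify them with $0<\dots<m$. Give level $i$ to the finite maps $\mathbf a\mapsto\mathbf b$ with $(\mathcal M,\mathbf a)\equiv_i(\mathcal N,\mathbf b)$. As $\mathcal M$ is infinite, it has enough elements to code all these maps. Conditions 3 and 4 hold by the Ehrenfeucht–Fraïssé theorem. We obtain an infinite input satisfying $\lambda$ with $|I|=m+1$. □

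## 4. The Beth Property for Domain Independent Formulas

In this section $\mathcal L$ is function-free.

**Definition 4** *The sentence $\alpha$ is* domain independent *if any two $\mathcal L$-structures with the same values of the constants and the same true atoms are either both in $\mathcal K$ or both outside it.*

Thus elements that occur in no true atom and are not named by constants can be added or removed freely.

### 4.1 Tests

We first describe the yes/no questions mentioned in the introduction. Let $\lambda$ be a sentence of $\mathcal L\cup\sigma_0$, and call a $\sigma_0$-input satisfying $\lambda$ a *base*. Let $\Gamma$ be a new relational language, and call its structures *gadgets*. We write $\mathcal B\oplus\mathcal G$ for the disjoint union of a base and a gadget, with a unary predicate marking the base.

Let $\mathbf W$ be a finite list of further predicates, and let $\chi_0,\chi_1$ be sentences in the language of $\mathcal B\oplus\mathcal G$ extended by $\mathbf W$. All predicates in $\Gamma$ and $\mathbf W$ have positive arity. A set $X$ of $\mathbf W$-atoms over $\mathcal B\oplus\mathcal G$ is a *$c$-certificate* for $\mathcal G$ over $\mathcal B$ if $(\mathcal B\oplus\mathcal G,X)\models\chi_c$.

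**Definition 5** *These data form a* test *if the following hold.*

*(T1) No gadget has both a 0-certificate and a 1-certificate over the same base.*

*(T2) For each $m\geq1$ there are a base $\mathcal B$ and gadgets $\mathcal G_0\equiv^m\mathcal G_1$ such that $\mathcal G_c$ has a $c$-certificate over $\mathcal B$, for $c=0,1$.*

**Lemma 1** *If $\mathcal K$ is not definable, then there is a test.*

*Proof.* Apply Proposition 3. If (A) holds, let $\sigma_0$ be empty, let $\lambda$ be a tautology, and let $\Gamma$ be a copy of the relational form of $\mathcal L$. A 1-certificate is the graph of an isomorphism from the relational form of the base onto the gadget. A 0-certificate expands the gadget to the relational form of a model of $\psi$. Both conditions are first-order. Then (T1) follows from (E2). For (T2) take $\mathcal M$ as the base, and the relational forms of $\mathcal N$ and $\mathcal M$ as $\mathcal G_0$ and $\mathcal G_1$.

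If (B) or (C) holds, use the given $\lambda$, and in case (C) read $I$ as the whole base. Let $\Gamma$ be empty. A 1-certificate is an injection of the gadget into $I$. A 0-certificate is an injective but non-surjective map of the gadget into itself. Since $I$ is finite, (T1) holds. For (T2) take a base with $|I|\ge m$, an infinite set $\mathcal G_0$, and a set $\mathcal G_1$ with $m$ elements. □

### 4.2 Hiding the Certificates

The next lemma is the main step.

**Lemma 2** *Suppose that $\alpha$ is domain independent and there is a test. Then some implicit definition over $\alpha$, with $r$ unary, is not $k$-invariant for any $k$.*

*Proof.* We give the specification, check that solutions are unique, and then construct two inputs that cannot be told apart.

*The specification.* Let $\sigma$ consist of $\sigma_0$, $\Gamma$, unary predicates $\mathit{Base}$ and $\mathit{Node}$, a binary predicate $\mathit{Own}$, and an $(n+2)$-ary predicate $\mathit{Child}_W$ for each $n$-ary $W\in\mathbf W$. For $v$ in $\mathit{Node}$, let $\mathcal G_v$ be the restriction of the $\Gamma$-relations to $\{g:\mathit{Own}(v,g)\}$. Let $X_v$ be the set of atoms $W(\mathbf t)$, with arguments in $\mathit{Base}$ or $\mathcal G_v$, such that

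$$\exists w\,(\mathit{Child}_W(v,\mathbf t,w)\wedge r(w)). \tag{3}$$

The sentence $\varphi$ says the following.

1. $\mathit{Base}$ is non-empty and contains the values of the constants and all arguments of true $\mathcal L$-atoms. The $(\mathcal L\cup\sigma_0)$-structure $\mathcal B$ induced on it satisfies $\lambda$.
2. $r\subseteq\mathit{Node}$, and for each $v$ in $\mathit{Node}$ the domain of $\mathcal G_v$ is non-empty and disjoint from $\mathit{Base}$.
3. For each $v$ in $\mathit{Node}$, the structure $(\mathcal B\oplus\mathcal G_v,X_v)$ satisfies $\chi_1$ if $r(v)$ holds, and $\chi_0$ otherwise.

Clause 3 is first-order: relativise $\chi_c$ and substitute (3) for $W(\mathbf t)$.

*Uniqueness.* Suppose an input has a solution. By clause 1 and domain independence, $\mathcal B$ is a base. Neither $\mathcal B$ nor $\mathcal G_v$ depends on $r$. If two solutions differed, they would differ at some $v$ in $\mathit{Node}$, and $\mathcal G_v$ would have both a 0-certificate and a 1-certificate over $\mathcal B$. This contradicts (T1).

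*The two inputs.* Fix $k\ge1$. Let $s\geq1$ bound the arities in $\mathbf W$, and put $m=ks$. By (T2), choose a base $\mathcal B$, gadgets $\mathcal G_0\equiv^m\mathcal G_1$, and a $c$-certificate $X_c$ for each $\mathcal G_c$. Let $\mathit{At}_c$ be the set of all $\mathbf W$-atoms over $\mathcal B\oplus\mathcal G_c$.

For $b\in\{0,1\}$ we define a tree whose nodes are finite sequences of atoms, each node labelled 0 or 1. The root is the empty sequence $\varepsilon$ and has label $b$. A node $v$ with label $c$ has a child $va$ for every $a\in\mathit{At}_c$. This child has label 1 if $a\in X_c$, and label 0 otherwise.

The domain of the structure $\mathcal A_b$ is the disjoint union of the domain of $\mathcal B$, the set of nodes, and the set of pairs $(v,g)$, where $g\in\mathcal G_c$ and $c$ is the label of $v$. The symbols are interpreted as follows.

- $\mathit{Base}$ and $\mathit{Node}$ are the first two parts. The constants and true atoms of $\mathcal L\cup\sigma_0$ are those of $\mathcal B$.
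- $\mathit{Own}$ relates $v$ to the pairs $(v,g)$. The $\Gamma$-relations make these pairs a copy of $\mathcal G_c$, and hold of no other tuples.
- $\mathit{Child}_W(v,\mathbf t,w)$ holds iff $w=va$ for an atom $a$ with predicate $W$, and $\mathbf t$ is the tuple of arguments of $a$, with each gadget element $g$ replaced by $(v,g)$.

The labels are not part of the structure. By domain independence $\mathcal A_b$ is an input. The nodes labelled 1 form a solution, since at a node $v$ with label $c$ the set $X_v$ is then a copy of $X_c$. So $\varepsilon$ belongs to the solution on $\mathcal A_1$ but not to that on $\mathcal A_0$. It remains to prove

$$(\mathcal A_0,\varepsilon)\equiv^k(\mathcal A_1,\varepsilon). \tag{4}$$

*Matchings.* Let $\mathcal F_{01}$ be a family witnessing $\mathcal G_0\equiv^m\mathcal G_1$, and let $\mathcal F_{10}$ consist of the inverses of its members. Let $\mathcal F_{cc}$ consist of the restrictions of the identity on $\mathcal G_c$ to at most $m$ elements. For $f\in\mathcal F_{cd}$ and $a\in\mathit{At}_c$, obtain $f(a)\in\mathit{At}_d$ by applying $f$ to the gadget arguments of $a$ and leaving its base arguments fixed. This is defined when the gadget arguments all lie in the domain of $f$.

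A *matching* consists of a finite, prefix-closed set $Y\ni\varepsilon$ of nodes of $\mathcal A_0$ together with, for each $v\in Y$, a node $v^*$ of $\mathcal A_1$ and a map $f_v\in\mathcal F_{cd}$, where $c$ and $d$ are the labels of $v$ and $v^*$. We require that $\varepsilon^*=\varepsilon$ and that

$$va\in Y\ \Longrightarrow\ f_v(a)\text{ is defined and }(va)^*=v^*f_v(a). \tag{5}$$

A matching induces a partial map $\mu$. It is the identity on $\mathcal B$, sends $v\in Y$ to $v^*$, and sends $(v,g)$ to $(v^*,f_v(g))$ for $g$ in the domain of $f_v$.

By induction on length, $v\mapsto v^*$ is injective. Inverting all the data therefore gives a matching in the opposite direction, which induces $\mu^{-1}$. The map $\mu$ preserves true atoms. This is immediate for $\mathcal L\cup\sigma_0$, $\mathit{Base}$, $\mathit{Node}$ and $\mathit{Own}$. For $\Gamma$ it holds because the arguments of a true atom lie in a single gadget and $f_v$ is a partial isomorphism. For $\mathit{Child}_W$ it follows from (5). The same applies to $\mu^{-1}$, so $\mu$ is a partial isomorphism.

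*Back and forth.* Consider the family of all restrictions of induced maps to at most $k$ elements. It is closed under restrictions and contains $\varepsilon\mapsto\varepsilon$. Let $\mu|_Z$ be a member with $|Z|<k$, and let $z$ be an element of $\mathcal A_0$. We must extend $\mu|_Z$ to $z$.

Say that an element $w$ or $(w,g)$ *lies at* the node $w$. At a proper prefix $v$ of $w$, it *uses* the gadget arguments of the atom $a$ for which $va$ is a prefix of $w$. At $w$ itself the pair $(w,g)$ uses $g$, and the node $w$ uses nothing. Thus each element uses at most $s$ gadget elements at any node.

First shrink $Y$ to the root and the prefixes of nodes at which elements of $Z$ lie. Restrict each $f_v$ to the elements used at $v$ by members of $Z$. The result is a matching that agrees with $\mu$ on $Z$, and now every $f_v$ has size at most $(k-1)s=m-s$.

If $z\in\mathcal B$ we are done. Otherwise let $z$ lie at $w$, and run through the prefixes $v$ of $w$ in order of increasing length. Extend $f_v$ within its family to the at most $s$ elements that $z$ uses at $v$. The size bound makes this possible. If the next prefix $va$ is not yet in $Y$, add it, with $(va)^*=v^*f_v(a)$ and $f_{va}$ empty. At the end we have a matching whose induced map extends $\mu|_Z$ and is defined at $z$.

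The argument for an element of $\mathcal A_1$ is symmetric. This proves (4). □

### 4.3 The Characterisation

**Theorem 1 (domain independent formulas)** *Let $\alpha$ be coherent, function-free and domain independent. The following are equivalent.*

1. *$\alpha$ is interpolable.*
2. *$\alpha$ has the Beth property.*
3. *$\alpha$ has the stratified Beth property.*
4. *$\alpha$ has the finite-variable Beth property.*

*Proof.* Proposition 2 and the remark preceding it give $1\Rightarrow2\Rightarrow3\Rightarrow4$. If 1 fails, then $\mathcal K$ is not definable by Proposition 1, and 4 fails by Lemmas 1 and 2. □

For example, consider the universal closure of the rules

$$e(x,y)\vee\neg e(x,y),\qquad e(x,y)\to t(x,y),\qquad t(x,y)\wedge e(y,z)\to t(x,z).$$

Its equilibrium models are the graphs $e$ with their transitive closure $t$. This class is domain independent and, by compactness, not definable. So although $t$ is obtained from $e$ by a positive program, a first-order constraint on top of it can determine a relation that no stratified program or least fixed-point formula computes from $e$, $t$ and the other inputs.

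For an arbitrary function-free $\alpha$, let $d$ be a new unary predicate. Let $\alpha^d$ be the conjunction of $\mathrm{Ch}(\{d\})$, $\exists x\,d(x)$, the facts $d(c)$ for the constants $c$ of $\mathcal L$, and $\alpha$ with its quantifiers relativised to $d$.

**Corollary 1** *A coherent, function-free sentence $\alpha$ is interpolable if and only if $\alpha^d$ has the Beth property, if and only if $\alpha^d$ has the stratified Beth property.*

*Proof.* A here-and-there structure satisfies $\alpha^d$ iff $d$ is the same at both worlds, is non-empty, contains the constants, and induces a model of $\alpha$. An $\mathcal L$-atom with an argument outside $d$ can always be deleted from $H$. So the equilibrium models of $\alpha^d$ are the structures in which $d$ contains the constants and all arguments of true atoms, and induces a member of $\mathcal K$.

Hence $\alpha^d$ is coherent and domain independent. Its equilibrium models are definable iff $\mathcal K$ is: relativise a definition in one direction, and replace $d(t)$ by a tautology in the other. Now apply Proposition 1 and Theorem 1. □

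## 5. The Beth Property for Logic Programs

We now drop domain independence and admit function symbols. A sentence is *universal* if it has the form $\forall\mathbf y\,\alpha_0(\mathbf y)$ with $\alpha_0$ quantifier-free. This covers all finite disjunctive programs, safe or not, including those with choice rules and nested expressions. We treat the three alternatives of Proposition 3 in turn.

**Lemma 3** *If $\alpha$ is universal, then (A) fails.*

*Proof.* A model $\langle U,T\rangle$ of $\alpha$ is in $\mathcal K$ iff each atom $p(\mathbf a)\in T$ belongs to every $H\subseteq T$ for which $\langle U,H,T\rangle$ satisfies all the instances $\alpha_0(\mathbf b)$. With $U$ and $T$ fixed, each instance is a propositional condition on finitely many atoms of $H$. By propositional compactness, if these conditions force $p(\mathbf a)\in H$, then finitely many of them do.

Whether $\alpha_0(\mathbf b_1),\dots,\alpha_0(\mathbf b_n)$ force $p(\mathbf a)\in H$ depends only on which of the atoms involved belong to $T$ and which of the terms involved are equal. It is therefore expressed by a quantifier-free formula $\delta_{p,n}(\mathbf a,\mathbf b_1,\dots,\mathbf b_n)$. So $\mathcal K$ is defined by the infinitary sentence

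$$\alpha\wedge\bigwedge_p\forall\mathbf x\Big(p(\mathbf x)\to\bigvee_{n\ge1}\exists\mathbf y_1\dots\mathbf y_n\,\delta_{p,n}\Big),$$

and is closed under partial isomorphism. □

**Lemma 4** *If (B) holds, then $\alpha$ does not have the weak Beth property.*

*Proof.* Add binary predicates $\rho$ and $E$ to $\sigma_0$. Let $\xi$ say that $\lambda$ holds, that $\rho$ is the graph of a function from the domain into $I$, and that $E(x,y)$ implies $\rho(y)<\rho(x)$. Let $\varphi$ say that $r$ is empty if $\xi$ fails, and that otherwise

$$\forall x\,\big(r(x)\leftrightarrow\neg\exists y\,(E(x,y)\wedge r(y))\big). \tag{6}$$

In an input satisfying $\xi$, the set $I$ is a finite linear order, so (6) has exactly one solution by recursion on $\rho$. Thus we have a total implicit definition.

Suppose that $\theta(x)$ defines its solution. We construct an input in which $E$ is a circuit evaluating $\neg\theta$ on that same input.

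Every formula is classically equivalent to one built from negated atoms, including negated equalities, by the operations $\neg(\eta\vee\eta')$ and $\neg\exists y\,\eta$. Let $\eta_0(x)$ be such a formula equivalent to $\neg\theta(x)$, and call the formulas in its construction its *constituents*. Negated atoms have height 1, and each operation adds 1 to the greatest height of its arguments. Let $n$ be the height of $\eta_0$. By (B), choose an infinite $\sigma_0$-input $\mathcal B$ satisfying $\lambda$, with elements $i_0<\dots<i_n$ in $I$.

A *gate* is a pair $(\eta,\nu)$, where $\eta$ is a constituent and $\nu$ assigns elements of $\mathcal B$ to $x$ and the other variables of $\eta_0$. Fix distinct elements $e,o$ of $\mathcal B$, and let $\nu_e$ assign $e$ to every variable. Since $\mathcal B$ is infinite, we can identify the gates with distinct elements other than $o$, in such a way that $(\eta_0,\nu_e)$ is $e$. Let $\rho$ send gates of height $h$ to $i_h$, and all other elements to $i_0$.

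Let $E_0$ consist of the edges

- from $(\neg(\eta\vee\eta'),\nu)$ to $(\eta,\nu)$ and to $(\eta',\nu)$, and
- from $(\neg\exists y\,\eta,\nu)$ to $(\eta,\nu[y\mapsto b])$ for every element $b$.

We choose $E$ so that

$$E=E_0\cup\{((\neg A,\nu),o): (\neg A,\nu)\text{ is a gate, }A\text{ is atomic, and }(\mathcal B,\rho,E)\models A[\nu]\}.$$

The right-hand side is monotone in $E$, because $A$ is atomic, so such an $E$ exists. Every edge lowers $\rho$, and hence the input $\mathcal A=(\mathcal B,\rho,E)$ satisfies $\xi$.

Let $R$ be the solution on $\mathcal A$. No edge leaves $o$, so $o\in R$. By (6) and induction on height, a gate $(\eta,\nu)$ belongs to $R$ iff $\mathcal A\models\eta[\nu]$. In particular $e\in R$ iff $\mathcal A\models\neg\theta(e)$. This contradicts the choice of $\theta$. □

For the last alternative we use the following lower bound. For every fixed depth and every polynomial $q$, there are only finitely many $n$ for which a circuit of that depth and size at most $q(n)$, with unbounded fan-in AND and OR gates and negations, computes the parity of $n$ bits (Ajtai, 1983; Furst, Saxe, & Sipser, 1984; Håstad, 1986).

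**Lemma 5** *If (C) holds, then $\alpha$ does not have the weak Beth property.*

*Proof.* Let $\sigma$ consist of a binary $\prec$ and a unary $X$. Let $\varphi$ say that $r$ is empty unless $\lambda$ holds and $\prec$ is a linear order. In the remaining case, let it say that $r$ agrees with $X$ at the first element, and that at any later element $x$, $r(x)$ is the exclusive or of $X(x)$ and the value of $r$ at the predecessor of $x$. The inputs satisfying $\lambda$ are finite, so this is a total implicit definition. When $\lambda$ holds and $\prec$ is a linear order, $r$ holds at the last element iff $|X|$ is odd.

Suppose that $\theta(x)$ defines the solution. Fix a member of $\mathcal K$ of size $n$ satisfying $\lambda$, and a linear order on it. Evaluate $\theta$ at the last element, expanding its quantifiers into conjunctions and disjunctions and replacing all atoms other than those of $X$ by their truth values. This gives a circuit for the parity of $n$ bits whose depth is bounded independently of $n$ and whose size is polynomial in $n$. By (C) we obtain such circuits for infinitely many $n$, a contradiction. □

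**Theorem 2 (logic programs)** *Let $\alpha$ be a coherent universal sentence, or more generally a coherent sentence whose equilibrium models are closed under partial isomorphism. The following are equivalent.*

1. *$\alpha$ is interpolable.*
2. *$\alpha$ has the Beth property.*
3. *$\alpha$ has the weak Beth property.*

*Proof.* Proposition 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If 1 fails, then $\mathcal K$ is not definable. Alternative (A) of Proposition 3 is excluded by Lemma 3 or by hypothesis. So 3 fails by Lemma 4 or Lemma 5. □

In particular, all four Beth properties coincide with interpolability for coherent, function-free, domain independent programs.

## 6. An Illustration: Finite Orders

Can the stratified and finite-variable properties be added to Theorem 2? Let $\alpha_{\mathit{fin}}$ be the program consisting of the choice rule for $<$, constraints making $<$ a strict linear order whose least and greatest elements are the constants $\mathit{min}$ and $\mathit{max}$, and the rules

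$$x<w\wedge w<y\to\mathit{gap}(x,y),\qquad \mathit{reach}(\mathit{min}),$$

$$\mathit{reach}(x)\wedge x<y\wedge\neg\mathit{gap}(x,y)\to\mathit{reach}(y),\qquad \neg\neg\mathit{reach}(\mathit{max}).$$

The predicate $\mathit{reach}$ holds of the elements obtained from $\mathit{min}$ by finitely many successor steps. So the equilibrium models are exactly the finite linear orders, each with its unique interpretation of $\mathit{gap}$ and $\mathit{reach}$.

Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting computation on each word. We use the fact that on finite ordered structures stratified programs express exactly the polynomial-time queries (see Abiteboul, Hull, & Vianu, 1995).

**Proposition 4** *The program $\alpha_{\mathit{fin}}$ is not interpolable, but it has the finite-variable Beth property. It has the stratified Beth property if and only if* P = UP.

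*Proof.* By compactness its equilibrium models are not definable, so it is not interpolable.

Each position in a finite linear order is defined by a formula with two variables. Hence, if $k$ exceeds 2 and all the arities in a specification, then $(\mathcal A,\mathbf a)\equiv^k(\mathcal A',\mathbf a')$ implies that there is an isomorphism between these inputs sending $\mathbf a$ to $\mathbf a'$. Isomorphisms preserve unique solutions, which gives the finite-variable property.

For any implicit definition, deciding whether a tuple belongs to a solution on a given input is in UP, with the solution as the unique witness. If P = UP, this is a polynomial-time query and so is computed by a stratified program.

Conversely, take a machine witnessing that a language is in UP. Code binary words of length at least 2 by inputs with one unary predicate. As in the proof of Fagin's theorem, there is a sentence $\varphi$ saying that a relation $r$ of suitable arity is the table of an accepting computation on the coded word, where each computation has exactly one table. This is an implicit definition. If it is stratified, we can run the stratified program in polynomial time and check whether its output satisfies $\varphi$. The check succeeds iff the word is accepted. So the language is in P. □

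Thus domain independence cannot be omitted from Theorem 1, even for programs. Moreover, extending the equivalence with the stratified Beth property to all programs would prove P ≠ UP, and hence P ≠ NP. By contrast, $\alpha_{\mathit{fin}}^d$ lacks that property unconditionally, by Corollary 1. The difference is that a specification over $\alpha_{\mathit{fin}}^d$ can use infinitely many elements outside the finite order.

## 7. Literature and Related Work

The closest work is that of Gabbay et al. (2011), from which we take open world entailment and the notion of interpolant. Their result that safe prenex formulas have definable equilibrium models gives, with Proposition 2, the Beth property for these formulas. Amir (2002) proved interpolation theorems for circumscription, default logic and ground programs. Jung, Koopmann and Knorr (2025) survey the area.

Beth definability has been used in ASP by Pearce and Valverde (2012), to study synonymous theories, and by Heuer and Wernhard (2024), to synthesise strongly equivalent programs; see also Wernhard (2026). In those works determination is understood in the monotonic logic of here-and-there. Here it is required only in equilibrium models. We know of no earlier characterisation of the Beth property in this sense.

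First-order definability of stable models has been studied through loop formulas by Lee and Meng (2011) and through boundedness by Zhang and Zhang (2013). The compactness argument in Lemma 3 belongs to this line of work.

Several of our methods have precedents in model theory, for which see Väänänen (2025). Proposition 3 uses Lindström's coding of back-and-forth systems, and Lemma 4 is a variant of Tarski's undefinability argument. Trees of indistinguishable structures were used against the Beth property by Friedman (1973) and by Makowsky and Shelah (1979). In their setting the logic can itself apply its non-elementary quantifiers at every node. In ours $\alpha$ is applied only once, to the base, and everything else is first-order. This is why Lemma 2 needs certificates, and why it must store them recursively.

For finite structures, the connection between implicit definitions and unambiguous computation used in Proposition 4 is due to Kolaitis (1990). Implicit definitions on finite structures are known to exceed finite-variable logic (Dawar, Hella, & Kolaitis, 1995; Gurevich & Shelah, 1996). Those results concern the class of all finite structures. Theorem 1 obtains such a separation, using infinite inputs, over every non-interpolable function-free, domain independent sentence.

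## 8. Conclusions

We have shown that the Beth property characterises the interpolable sentences of equilibrium logic in two broad cases: coherent universal sentences, and coherent function-free sentences that are domain independent. In the second case there is no intermediate situation in which first-order definitions fail but stratified ones always suffice. For programs in general such a situation exists if P = UP.

We have not settled whether the Beth property implies interpolability for every sentence, without adding a domain predicate. By the proof of Theorem 2, a counterexample would have to satisfy alternative (A) of Proposition 3 and neither (B) nor (C). It is also open whether the weak Beth property can be added to Theorem 1, since the implicit definition of Lemma 2 is not total.
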